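# Inverse Dominant Problems under Arbitrary Monotone Norms and the Universality of the Weighted $l_\infty$ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang and Zhang showed that a general improvement problem with bounded weight changes can be solved under weighted $l_\infty$ norm by polynomially many calls to an algorithm for the underlying linear optimization problem. We determine how far this extends to other norms. Consider any monotone norm on $n$ adjustable weights, and any randomized method with approximation ratio $\alpha$ that sees the feasible family only through $Q$ such calls. We prove that ratio $(1+\varepsilon)\alpha$ is obtained by running their algorithm on a fixed list of $(nQ)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ weighted $l_\infty$ norms. Moreover, $\alpha$ improves on the guarantee of a single run by a factor of at most $O(\log Q)$. With polynomially many calls, the best ratio under $l_q$ norm, for fixed $1\le q<\infty$, is $\Theta((n/\log n)^{1/q})$. A symmetric norm on finite sequences allows an approximation scheme if it is equivalent to $l_\infty$, and no constant ratio otherwise. The scheme can be made fully polynomial exactly when the norm depends on a bounded number of largest entries. Under the randomized exponential time hypothesis, these limits for $l_q$ and for symmetric norms hold for all polynomial time algorithms, on a specially constructed class of families whose linear optimization problem is strongly polynomial.

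**Key words:** approximation algorithm, dominant set, improvement problem, inverse problem, monotone norm, oracle complexity

## 1. Introduction

A recurring aim in inverse optimization is to solve the inverse problem by means of an algorithm for the original one. In the classical version, weights are modified so that a given solution becomes optimal. The admissible weights then form a convex set, and general reductions are known under $l_1$ and $l_\infty$ norms [1, 18]. In an *improvement problem*, the weights are modified so that some solution, not specified in advance, reaches a prescribed value. The admissible weights now form a union of halfspaces, and the choice of norm matters much more.

Improvement problems have mostly been studied one network problem at a time. Hardness results for shortest paths between several pairs of nodes appear in [4, 9], and approximation algorithms for spanning trees in [12]. Wang, Yang and Zhang [16] gave a general model, based on *weakly dominant sets*, which allows bounds on the changes. They solved it under weighted $l_\infty$ norm with a strongly polynomial number of calls to the original problem. Their algorithm is a form of Radzik's Newton method [14], which was later accelerated in [6]. They also pointed out that, with bounds, several simple improvement problems are NP-hard under $l_1$ norm. This leaves a basic question. For which measures of change is the general improvement problem as easy as the original problem, exactly or approximately, and what is the best method for the other measures?

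In this paper we show that the algorithm of [16] is universal. It can be applied to any monotone norm by covering the unit ball with boxes and running it once for each box. Our main result, Theorem 3.2, says that this procedure matches every method based on calls to the original problem, up to a factor $1+\varepsilon$ in the ratio and a polynomial in the number of calls. Within these margins, randomization, adaptivity and queries with arbitrary weights give no advantage. We also find the best polynomial-call ratio for every monotone norm up to a logarithmic factor, and for $l_q$ norms up to a constant factor. The symmetric norms are classified completely according to the existence of approximation schemes. Finally, we transfer the lower bounds for symmetric norms to explicitly described families, under standard complexity assumptions.

Lower bounds for a linear optimization oracle were obtained by Lee, Onn and Weismantel [13] for nonlinear objectives and by Buchheim [3] for robust objectives. Like those works, we hide one good solution among many decoys. Approximation of a ball by polytopes underlies the oracle bounds for radii in [2]. Covering families of sets govern the black-box use of parameterized algorithms in [8]. Guessing the largest entries of a vector is standard in minimum-norm optimization [5]. The use of codes to turn query bounds into computational hardness follows Dobzinski and Vondrák [7], and our code is a random tree code of the kind used in sequential decoding [17]. To our knowledge, none of these works gives an approximation threshold for the improvement model or a characterization valid for every norm.

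Section 2 describes the model and the covering procedure. Section 3 proves its optimality, Section 4 treats symmetric norms, and Section 5 removes the oracle. For a vector $x$ and a set $U$, we write $x(U)=\sum_{e\in U}x_e$, and $x_U$ is the vector equal to $x$ on $U$ and zero elsewhere. The unit vectors are $\chi_e$, the entrywise product is $x\circ y$, and $\log$ has base 2.

## 2. The Inverse Dominant Problem under a General Norm and a Covering Procedure

Let $E$ be a ground set of $m$ elements with weights $w\ge0$, let $\mathcal F$ be a nonempty family of subsets of $E$, and let $(S,\bar S)$ be a partition of $E$. The deficiency of $F\in\mathcal F$ is
$$d_w(F)=w(F\cap\bar S)-w(F\cap S).$$
Given a level $c$, the set $S$ is *weakly dominant* if $d_w(F)\le c$ for some $F\in\mathcal F$. We are also given bounds $0\le b\le w$ and prices $p>0$. The elements of $M=\{1,\dots,n\}\subseteq E$ are *adjustable*, and $b=0$ outside $M$.

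Let $\|\cdot\|$ be a *monotone* norm on $\mathbb R^n$, meaning that $|x|\le|y|$ entrywise implies $\|x\|\le\|y\|$. Only increases on $S$ and decreases on $\bar S$ are useful. Denoting their sizes by $\delta\in\mathbb R^n$, we obtain the problem
$$\text{(IP)}\qquad \min\|p\circ\delta\|\quad\text{s.t.}\quad \min_{F\in\mathcal F}\{d_w(F)-\delta(F\cap M)\}\le c,\quad 0\le\delta\le b .$$
We consider only feasible instances. A set $F$ *reaches the level* under $\delta$ if $d_w(F)-\delta(F\cap M)\le c$. The case $S=\emptyset$ is the usual improvement problem.

An *oracle* for $\mathcal F$ takes any $u\in\mathbb R^E$ and returns a member $F$ minimizing $u(F)$.

**DEFINITION 2.1.** Let $\alpha\ge1$ and $Q\ge1$. An *$(\alpha,Q)$-reduction* for the norm is a randomized algorithm that receives all the data of (IP) except $\mathcal F$ and makes at most $Q$ oracle calls. For every instance with $m\le5n$ and every oracle for its family, it must return, with probability at least $1/2$, a feasible $\delta$ whose cost is at most $\alpha$ times the optimum. Its other computation is unrestricted.

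The condition $m\le5n$ only strengthens our lower bounds. Our algorithms are deterministic and work for every $m$. They rest on the following result.

**THEOREM 2.1** ([16]). *Under $l_\infty$ norm, with arbitrary positive prices, (IP) can be solved exactly with $O(m^2\log m)$ oracle calls. The algorithm is strongly polynomial if the oracle is.*

Write $B=\{x\ge0:\|x\|\le1\}$.

**DEFINITION 2.2.** A finite set $\mathcal Y$ of positive vectors is an *$\alpha$-cover* if for each $x\in B$ there is $y\in\mathcal Y$ with $x\le y$ and $\|y\|\le\alpha$.

A cover depends only on the norm, and not on the instance.

**Covering procedure:**

*Step 1.* For each $y\in\mathcal Y$, solve (IP) under $l_\infty$ norm with prices $p_e/y_e$, $e\in M$. Call the solution $\delta^y$.

*Step 2.* Return the vector $\delta^y$ for which $\|p\circ\delta^y\|$ is smallest.

**THEOREM 2.2.** *If $\mathcal Y$ is an $\alpha$-cover, the procedure has ratio $\alpha$ and makes $O(|\mathcal Y|m^2\log m)$ calls.*

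*Proof.* Every $\delta^y$ is feasible. Let $\delta^*$ be optimal, with cost $r$. Some $y\in\mathcal Y$ satisfies $p\circ\delta^*\le ry$ and $\|y\|\le\alpha$. The $l_\infty$ problem for this $y$ has optimum at most $r$. Hence $p\circ\delta^y\le ry$, and $\|p\circ\delta^y\|\le\alpha r$. □

Define
$$a_e=1/\|\chi_e\|,\qquad \varphi(k)=\max\{\|a_R\|:R\subseteq M,\ |R|\le k\}.$$
Then $\varphi(k)\le k$ and $\varphi(n)=\|a\|$. Every $x\in B$ satisfies $x\le a$, so $\{a\}$ is a $\varphi(n)$-cover. Thus a single run of the algorithm of [16] has ratio $\varphi(n)$.

## 3. A Lower Bound for Every Norm and the Optimality of the Covering Procedure

We first construct families in which a good solution is hard to find. Let $E=M\cup Z$ with $Z$ disjoint from $M$, and let $0<T<|Z|$ be an integer. Let $\mathcal B$ be a family of subsets of $M$ that is closed under taking supersets, with $M\in\mathcal B$ and $\emptyset\notin\mathcal B$. The decoys are
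$$\mathcal F_0=\{U\cup Y:\ U\subseteq M,\ Y\subseteq Z,\ \text{and } (U\in\mathcal B\text{ or }|Y|>T)\}.\tag{1}$$
To these we add *planted sets* $R\cup Y$, where $R\subseteq M$, $Y\subseteq Z$ and $|Y|=T$. Given $v\in\mathbb R^n_+$ and $\eta>0$, the data are
$$S=\emptyset,\quad p\equiv1,\quad w=b=v\text{ on }M,\quad w=\eta\text{ and }b=0\text{ on }Z,\quad c=\eta T.\tag{2}$$
The instance is feasible, because $M\in\mathcal F_0$ reaches the level under $\delta=v$.

The modified weight of $U\cup Y$ is $(v-\delta)(U)+\eta|Y|$. A set with $|Y|>T$ never reaches the level, and any set that does reach it has $(v-\delta)(U)\le\eta T$. This gives two facts.

(A) A planted set $R\cup Y$ reaches the level if and only if $\delta_R=v_R$.

(B) If a member of $\mathcal F_0$ reaches the level, then $\|\delta\|\ge\|v_U\|-\eta T\max_e\|\chi_e\|$ for some $U\in\mathcal B$.

For a query $u\in\mathbb R^E$, let $\theta$ be the smallest number with $\{e\in M:u_e\le\theta\}\in\mathcal B$, and put
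$$V(u)=\{e\in M:u_e<\theta\},\qquad L(u)=\{z\in Z:u_z\le\theta\}.$$
By the choice of $\theta$, we have $V(u)\notin\mathcal B$. The next lemma says that a query finds a planted set only if it already contains much information about that set.

**LEMMA 3.1.** *If a planted set $R\cup Y$ satisfies $u(R\cup Y)<u(F)$ for all $F\in\mathcal F_0$, then at least one of the following holds:*

(i) $R\subseteq V(u)$;

(ii) $L(u)\subseteq Y$ *and* $|Y\setminus L(u)|<n$.

*Proof.* Let $A=\{e\in M:u_e\le0\}$, which minimizes $u$ over the subsets of $M$. If $A\in\mathcal B$, then $A\cup Y\in\mathcal F_0$ contradicts the hypothesis. Hence $A\notin\mathcal B$, and so $\theta>0$.

Suppose that (i) fails. Then $R$ has an element of weight at least $\theta$, and
$$u(R)\ge u(A)+\theta.\tag{3}$$
For $z\in Z\setminus Y$, the set $A\cup Y\cup\{z\}$ belongs to $\mathcal F_0$. Therefore $u(R)<u(A)+u_z$, and (3) gives $u_z>\theta$. This proves $L(u)\subseteq Y$.

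Next let $U=\{e\in M:u_e\le\theta\}$. Then $u(U)\le u(A)+n\theta$ and $U\cup L(u)\in\mathcal F_0$. Comparing this set with $R\cup Y$ and using (3), we get $u(Y\setminus L(u))<(n-1)\theta$. Every element of $Y\setminus L(u)$ has weight greater than $\theta$, so (ii) follows. □

**LEMMA 3.2.** *Suppose that an $(\alpha,Q)$-reduction exists, and put $K=4Q+2$. Let $v\in\mathbb R^n_+$, and let $R$ be a random subset of $M$ that always satisfies $\|v_R\|\le1$. Then for every integer $\lambda\ge1$ there is a set $V\subseteq M$ with*
$$\|v_V\|\le\lambda\alpha,\qquad \Pr(R\subseteq V)\ge K^{-1/\lambda}.$$

*Proof.* First let $\lambda=1$. If $\|v\|\le\alpha$, take $V=M$. Otherwise use (1) and (2) with
$$\mathcal B=\{U:\|v_U\|>\alpha\},\qquad |Z|=4n,\qquad T=2n.$$
By (B), we can choose $\eta$ so small that no member of $\mathcal F_0$ reaches the level when $\|\delta\|\le\alpha$.

Plant the single set $R\cup Y$, where $Y$ is a uniformly random $2n$-subset of $Z$, independent of $R$. By (A), the optimum is at most 1. Fix an oracle for $\mathcal F_0$. The oracle for the enlarged family gives the same answers, except that it returns $R\cup Y$ when this set is strictly better than every decoy.

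Let $\pi=\max_{V\notin\mathcal B}\Pr(R\subseteq V)$. The most likely value of $R$ is not in $\mathcal B$, so $\pi\ge2^{-n}$. For a fixed query $u$, alternative (i) of Lemma 3.1 has probability at most $\pi$. Alternative (ii) requires $Y$ to contain a fixed set of more than $n$ elements, so it has probability at most $2^{-n}$. Hence the query returns the planted set with probability at most $2\pi$.

Fix the random choices of the reduction and run it on $\mathcal F_0$. This determines at most $Q$ queries and an output $\delta$, none of which depends on $(R,Y)$. On the enlarged family the run is the same, unless one of these queries returns the planted set. If the run is the same and succeeds, then $\|\delta\|\le\alpha$ and the planted set reaches the level. By (A), $R$ is then contained in the fixed set $V_0=\{e:\delta_e=v_e\}$, and $\|v_{V_0}\|\le\|\delta\|\le\alpha$. This event has probability at most $\pi$. Averaging over the random choices gives $1/2\le(2Q+1)\pi$, that is, $\pi\ge1/K$.

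For general $\lambda$, let $R'$ be the union of $\lambda$ independent copies of $R$. Monotonicity and the triangle inequality give $\|(v/\lambda)_{R'}\|\le1$. The case already proved, applied to $v/\lambda$ and $R'$, gives $V$ with $\|v_V\|\le\lambda\alpha$ and $\Pr(R\subseteq V)^\lambda\ge1/K$. □

We can now compare any reduction with a single run of the $l_\infty$ algorithm.

**THEOREM 3.1.** *For every monotone norm, an $(\alpha,Q)$-reduction satisfies*
$$\alpha\ \ge\ \frac{\varphi(n)}{3\varphi(k)}\ \ge\ \frac{\varphi(n)}{3k},\qquad\text{where } k=\lceil\ln(4Q+2)\rceil .$$

*Proof.* Choose $g$ with $g\cdot a=\|a\|$ and $g\cdot x\le\|x\|$ for all $x$. Since the norm is monotone, we may replace $g$ by $|g|$. Let $R$ consist of $k$ independent samples from the distribution $g_ea_e/\|a\|$ on $M$.

Apply Lemma 3.2 with $v=a/\varphi(k)$ and $\lambda=1$. We obtain $V$ with $\|a_V\|\le\alpha\varphi(k)$ and
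$$\frac1K\le\Pr(R\subseteq V)=\left(\frac{g\cdot a_V}{\|a\|}\right)^k\le\left(\frac{\alpha\varphi(k)}{\varphi(n)}\right)^k .$$
The result follows because $K^{1/k}<3$. □

Lemma 3.2 concerns only vectors whose $e$th entry is either $0$ or $v_e$. A cover must also handle vectors whose entries range over many scales. We bridge this gap by shrinking a box repeatedly. The parameter $\lambda$ makes the steps cheap while the box is large, so that the final exponent does not depend on $n$.

**THEOREM 3.2.** *Suppose that a monotone norm on $\mathbb R^n$ has an $(\alpha,Q)$-reduction, and put $K=4Q+2$.*

(a) *For every $\lambda\in\{1,2,4,\dots\}$ there is a $5\lambda\alpha$-cover of size at most $1+K^{4/\lambda}\,n\ln(1+n)$.*

(b) *For every $0<\varepsilon\le1$ there is a $(1+3\varepsilon)\alpha$-cover of size at most $1+K^{C}\,n\ln(1+n/\varepsilon)$, where*
$$C=4+\left\lceil\frac{\ln(3/\varepsilon)}{\ln(1+\varepsilon)}\right\rceil .$$

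*In particular, the covering procedure attains these ratios on all instances, whatever the value of $m$.*

*Proof.* Let $x$ be a random vector taking finitely many values in $B$. We look for a vector $y$ of small norm such that $x\le y$ has large probability.

*The shrinking step.* Suppose that $y>0$ and $\Pr(x\le y)>0$. Choose $0<\sigma<1$ and an integer $\mu\ge1$. Condition on $x\le y$, and put $R=\{e:x_e>\sigma y_e\}$. Then $\|\sigma y_R\|\le\|x\|\le1$. Lemma 3.2 gives a set $V$ with $\|\sigma y_V\|\le\mu\alpha$ that contains $R$ with conditional probability at least $K^{-1/\mu}$. Define
$$y'=\sigma y+(1-\sigma)y_V .$$
If $x\le y$ and $R\subseteq V$, then $x\le y'$. Consequently
$$\|y'\|\le\sigma\|y\|+\frac{1-\sigma}{\sigma}\,\mu\alpha,\qquad \Pr(x\le y')\ge K^{-1/\mu}\Pr(x\le y).\tag{4}$$

*Phase 1.* Take $\sigma=1/2$. If $\|y\|\le8\mu\alpha$, two steps with parameter $\mu$ reduce this bound first to $5\mu\alpha$ and then to at most $4\mu\alpha$.

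Start from $y=a$, for which $\Pr(x\le y)=1$, and from a power of two $\mu\ge\lambda$ with $\|a\|\le8\mu\alpha$. Make two steps for each of the parameters $\mu,\mu/2,\dots,\lambda$. The exponents in (4) add up to at most $2(1/\lambda+1/(2\lambda)+\cdots)=4/\lambda$. We therefore reach a vector with
$$\|y\|\le4\lambda\alpha,\qquad\Pr(x\le y)\ge K^{-4/\lambda}.\tag{5}$$

*Phase 2.* For (b), continue from (5) with $\lambda=1$, now using $\mu=1$ and $\sigma=1/(1+\varepsilon)$. The first inequality in (4) becomes
$$\|y'\|-(1+\varepsilon)\alpha\le\frac{\|y\|-(1+\varepsilon)\alpha}{1+\varepsilon}.$$
The initial excess is at most $3\alpha$. After $C-4$ steps we have
$$\|y\|\le(1+2\varepsilon)\alpha,\qquad\Pr(x\le y)\ge K^{-C}.\tag{6}$$

*Construction of the cover.* Let $X$ be the set of points of $B$ whose $e$th entry is a multiple of $\varepsilon a_e/n$ for each $e$. Then $|X|\le(1+n/\varepsilon)^n$. Call a point of $X$ covered if it lies below a vector already selected.

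Apply (6) to the uniform distribution on the uncovered points, select the resulting $y$, and repeat. Each selection covers at least a fraction $K^{-C}$ of the remaining points. Hence at most $1+K^C\ln|X|$ selections cover $X$.

Finally, add $(\varepsilon/n)a$ to every selected vector. This raises its norm by at most $\varepsilon$. Rounding any $x\in B$ down to a point of $X$ shows that the new vectors cover all of $B$. This proves (b). The same construction, with (5) in place of (6) and with $\varepsilon=1$, proves (a). □

We add three remarks.

(1) By Theorems 2.2 and 3.2, the number of calls needed for a given ratio is a covering number of the unit ball, up to a factor $1+\varepsilon$ in the ratio and a polynomial in the count.

(2) The factor $1+\varepsilon$ cannot be removed. For $n=2$, finitely many calls reveal the whole family and give an exact solution, but the $l_1$ ball has no finite 1-cover.

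(3) By (a), a ratio $\alpha$ obtained with $n^s$ calls, $s\ge1$, yields ratio $40s\alpha$ with $O(n^2\log n)$ runs of the $l_\infty$ algorithm. Thus the degree of the polynomial affects the best ratio only by a constant factor.

For the $l_q$ norms, the bound of Theorem 3.1 is tight.

**THEOREM 3.3.** *Fix $1\le q<\infty$. For $n^3\le Q\le2^n$, the best ratio of a reduction with $Q$ calls under $l_q$ norm is $\Theta((n/\log Q)^{1/q})$.*

*Proof.* Here $\varphi(k)=\min\{k,n\}^{1/q}$, so the lower bound follows from Theorem 3.1.

For the upper bound, divide $M$ into $t$ blocks $M_i$, each of size at most $\lceil n/t\rceil$. For every choice of positive integers $k_1,\dots,k_t$ with sum at most $2t$, take the vector $y$ equal to $(k_i/t)^{1/q}$ on $M_i$. There are $\binom{2t}{t}\le4^t$ such vectors, and each has $\|y\|^q\le2\lceil n/t\rceil$. A point $x\in B$ lies below the vector given by
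$$k_i=1+\Big\lfloor t\sum_{e\in M_i}x_e^q\Big\rfloor .$$
One run uses $O(n^2\log n)$ calls when $m\le5n$. For large $n$ we can therefore take $t=\lfloor(\log Q)/8\rfloor$. □

## 4. A Classification of the Symmetric Norms

From now on, the norm is a monotone norm on all finitely supported sequences that is invariant under permutations. We call it *symmetric* and normalize it by $\|\chi_1\|=1$. Then $\varphi(k)$ is the norm of a vector of $k$ ones. The norm is equivalent to $l_\infty$ exactly when $\varphi_\infty=\sup_k\varphi(k)$ is finite.

We say that the norm has *finite depth* if, for some $k$, the value $\|x\|$ depends only on the $k$ largest entries of $|x|$. In that case $\varphi_\infty\le k$.

**THEOREM 4.1.** *Every symmetric norm falls into exactly one of the following cases.*

(a) *It has finite depth. Then the covering procedure attains ratio $1+\varepsilon$ with a number of calls polynomial in $m$ and $1/\varepsilon$.*

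(b) *It does not have finite depth, but $\varphi_\infty<\infty$. Then, for each fixed $\varepsilon>0$, the procedure attains ratio $1+\varepsilon$ with a number of calls polynomial in $m$. No reduction attains this ratio with a number of calls polynomial in both $n$ and $1/\varepsilon$.*

(c) *We have $\varphi_\infty=\infty$. Then no reduction with polynomially many calls has a constant ratio.*

For example, let $x_1^*\ge x_2^*\ge\cdots$ be the entries of $|x|$. The norms $x_1^*+x_2^*$, $\sum_i x_i^*/i^2$ and $\sum_i x_i^*/i$ belong to cases (a), (b) and (c), respectively.

For a nonincreasing sequence $x\ge0$ and $h\ge k$, let $x^{k,h}$ denote the vector $(x_1,\dots,x_k,x_k,\dots,x_k)$ with $h$ entries.

**LEMMA 4.1.** *If $\varphi_\infty<\infty$, then for each $\varepsilon>0$ there is $k$ such that*
$$\|x^{k,h}\|\le\|x^{k,k}\|+\varepsilon$$
*for all $h\ge k$ and all nonincreasing sequences $x$ with entries in $[0,1]$.*

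*Proof.* These sequences form a compact set in the product topology. Put
$$f_k(x)=\sup_{h\ge k}\|x^{k,h}\|-\|x^{k,k}\|.$$
Each term depends only on the first $k$ entries and is $\varphi_\infty$-Lipschitz in the maximum norm. Hence $f_k$ is continuous. Also $0\le f_{k+1}\le f_k$.

Fix $x$, and let $x_\infty=\lim_kx_k$ and $G=\lim_k\|x^{k,k}\|\le\varphi_\infty$. Each entry of $x^{k,h}$ exceeds the corresponding entry of $x^{h,h}$ by at most $x_k-x_\infty$. Therefore
$$f_k(x)\le G-\|x^{k,k}\|+\varphi_\infty(x_k-x_\infty)\longrightarrow0 .$$
By Dini's theorem, the convergence is uniform. □

A *$(j,\alpha)$-gap* consists of a positive nonincreasing vector $z\in\mathbb R^j$ and an integer $h>j$ such that $\|z^{j,h}\|>\alpha\|z\|$.

**LEMMA 4.2.** *If $\varphi_\infty=\infty$, a $(j,\alpha)$-gap exists for all $j$ and $\alpha$. If the norm does not have finite depth, there are arbitrarily large $j$ for which a $(j,\alpha)$-gap exists with some $\alpha>1$.*

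*Proof.* For the first claim, take $z=(1,\dots,1)$ and $h$ large. For the second, given $k$, there is a finitely supported nonincreasing $x\ge0$ with $\|x\|>\|x^{k,k}\|$. Hence $\|x^{j+1,j+1}\|>\|x^{j,j}\|$ for some $j\ge k$, and in particular $x_j\ge x_{j+1}>0$. Take $z=x^{j,j}$ and $h=j+1$. □

*Proof of Theorem 4.1.* Suppose that $\varphi_\infty<\infty$. In case (a), let $k$ be as in the definition of finite depth. In case (b), take $k$ from Lemma 4.1. If $n<k$, replace $k$ by $n$. Put $\tau=1/\lceil\varphi_\infty/\varepsilon\rceil$.

Given $x\in B$, raise every entry smaller than the $k$th largest to the value of the $k$th largest. The norm is now at most $1+\varepsilon$. Then round each entry up to a positive multiple of $\tau$, which adds at most $\tau\varphi_\infty\le\varepsilon$ to the norm. The resulting vector is determined by $k$ positions and $k$ values in $\{\tau,2\tau,\dots,1\}$. We thus have a $(1+2\varepsilon)$-cover with at most $(n/\tau)^k$ members. In case (a), $k$ is independent of $\varepsilon$. This proves the positive statements.

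Now take a $(j,\alpha)$-gap $(z,h)$, and let $n$ be a multiple of $j$. Divide $M$ into $j$ equal blocks, and set $v=z_i/\|z\|$ on block $i$. Let $R$ be a uniformly random transversal, that is, a set with one element from each block. Then $\|v_R\|=1$.

A set $V$ that contains a transversal and has at least $h$ elements satisfies $\|v_V\|\ge\|z^{j,h}\|/\|z\|>\alpha$. So any set with $\|v_V\|\le\alpha$ contains at most $2^h$ transversals. By Lemma 3.2, every $(\alpha,Q)$-reduction satisfies
$$4Q+2\ge2^{-h}(n/j)^j .$$
Here $j$, $h$ and $\alpha$ do not depend on $n$. By Lemma 4.2, $j$ can be chosen larger than the degree of any proposed polynomial bound. The negative statements follow. □

## 5. Lower Bounds for Explicitly Described Families

An algorithm that can read a description of $\mathcal F$ might avoid the preceding bounds. We show that for symmetric norms this is impossible in general, subject to standard assumptions.

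The *randomized exponential time hypothesis* (rETH), the randomized form of the hypothesis in [11], states that for some $s>0$ no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$. In this section, an algorithm for (IP) receives a description of $\mathcal F$, which lists $E$ explicitly, together with the other data. It may be randomized and must succeed with probability at least $1/2$.

**THEOREM 5.1.** *There is a class $\mathcal C$ of finitely described families over which any linear function can be minimized in deterministic strongly polynomial time, and for which the following statements about (IP) hold under every symmetric norm.*

(a) *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm has ratio $\varphi(n)/n^\varepsilon$ for a fixed $0<\varepsilon<1$.*

(b) *Under rETH, no polynomial time algorithm has ratio $o(\varphi(n)/\varphi(\lceil\log n\rceil))$.*

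(c) *Under rETH, no polynomial time algorithm has a constant ratio if $\varphi_\infty=\infty$, and there is no fully polynomial approximation scheme unless the norm has finite depth.*

We first define the class. Let $\Gamma$ be a 3-CNF formula on $N$ variables. Put
$$Z=\{1,\dots,N\}\times\{0,1\}\times M,\qquad T=Nn .$$
For an assignment $\xi\in\{0,1\}^N$, let $Y(\xi)=\{(i,\xi_i,e):1\le i\le N,\ e\in M\}$. The family is
$$\mathcal F=\mathcal F_0\cup\{R(\xi)\cup Y(\xi):\ \xi\text{ satisfies }\Gamma\},\tag{7}$$
where $\mathcal B$ and the sets $R(\xi)$ are of one of two types.

*Tree type.* Here $M=\{0,1\}^\ell$, $n=2^\ell\ge16$ and $\mathcal B=\{U:|U|>n/16\}$. The description contains a polynomial of degree less than $n$ over a field of order $2^{N+1+\ell}$. Encode the nonempty binary strings of length at most $N$ as distinct field elements. The *label* of a string consists of the first $\ell$ bits of the value of the polynomial at that element. Let $R(\xi)$ be the set of labels of the $N$ nonempty prefixes of $\xi$.

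A string *survives in* $V\subseteq M$ if all its nonempty prefixes have labels in $V$. We include the family in $\mathcal C$ only if the polynomial is *good*, meaning that fewer than $n$ nonempty strings survive in each $V\notin\mathcal B$.

*Block type.* Here $j$ divides $N$, and $M$ consists of $j$ blocks, each a copy of $\{0,1\}^{N/j}$. Cut $\xi$ into $j$ equal pieces, and let $R(\xi)$ contain the $i$th piece in the $i$th block. For an integer $h$ with $j<h\le n$, the family $\mathcal B$ consists of the sets that meet every block and have at least $h$ elements. The description is padded to length at least $2^h$.

**LEMMA 5.1.** *A uniformly random polynomial in the tree type is good with probability at least $1-2^{-n}$.*

*Proof.* The labels of any $n$ distinct strings are independent and uniform. If at least $n$ nonempty strings survive in $V$, then some $n$ of them form, together with the empty string, a rooted binary tree with $n+1$ nodes. The number of such trees is bounded by a Catalan number, which is at most $4^n$.

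For a fixed tree and a fixed $V\notin\mathcal B$, all $n$ labels lie in $V$ with probability at most $16^{-n}$. A union bound over trees and sets gives $4^n2^n16^{-n}=2^{-n}$. □

**LEMMA 5.2.** *Any linear function $u$ can be minimized over a family in $\mathcal C$ in strongly polynomial time.*

*Proof.* Minimization over $\mathcal F_0$ reduces to sorting. To minimize subject to a lower bound on cardinality, take all negative elements and then the cheapest remaining ones as needed. For $\mathcal B$ of block type, first take the cheapest element of each block, which an exchange argument shows to be harmless. The sets $V(u)$ and $L(u)$ are also found by sorting.

It remains to examine the planted sets that are strictly better than every decoy. We apply Lemma 3.1. If alternative (ii) holds for $\xi$, then $L(u)$ contains a copy of each pair $(i,\xi_i)$ and no copy of $(i,1-\xi_i)$. Thus $L(u)$ determines $\xi$.

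For alternative (i), we list all $\xi$ with $R(\xi)\subseteq V(u)$, using $V(u)\notin\mathcal B$. In the tree type, a depth-first search through the surviving strings examines at most $2n$ strings. In the block type, $V(u)$ either misses a block or has fewer than $h$ elements, so there are at most $2^h$ candidates.

Test each candidate against $\Gamma$, and compare the resulting planted sets with the best decoy. Only additions and comparisons are performed on the entries of $u$. □

*Proof of Theorem 5.1.* We use the data (2) with $\eta=1$. Suppose that an algorithm returns a feasible $\delta$ whose cost is too small for any decoy to reach the level. Applying Lemma 5.2 to the modified weights then produces a planted set, and hence a satisfying assignment. We stop all computations at their polynomial time bounds and check the assignment obtained. An unsatisfiable formula is therefore never accepted.

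For (a) and (b), use the tree type with a random polynomial and $v\equiv2T$. The field can be constructed in polynomial time [15]. If $\Gamma$ is satisfiable, (A) shows that the optimum is at most $2T\varphi(N)$. By (B) and the subadditivity of $\varphi$, a decoy reaches the level only at cost at least
$$2T\varphi(n/16)-T\ \ge\ T\varphi(n/16)\ \ge\ T\varphi(n)/16 .$$
Consequently, a polynomial time algorithm with ratio
$$\alpha(n)<\frac{\varphi(n)}{32\varphi(N)}\tag{8}$$
finds a satisfying assignment with probability at least $1/4$, in time polynomial in $n$ and $N$.

For (a), take $n$ to be the smallest power of two greater than $(32N)^{1/\varepsilon}$. Then (8) holds and $n$ is polynomial in $N$, so $\mathrm{NP}=\mathrm{RP}$.

For (b), fix $\gamma>0$ and take $\ell=\lceil\gamma N\rceil$. Since $\varphi(N)\le\lceil1/\gamma\rceil\varphi(\ell)$, inequality (8) holds for all large $N$. The running time is $2^{O(\gamma N)}N^{O(1)}$, where the constants in the exponents do not depend on $\gamma$. A small enough $\gamma$ contradicts rETH.

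For (c), take a $(j,\alpha)$-gap $(z,h)$ from Lemma 4.2. By continuity we may assume that $z$ is rational. Use the block type, adding dummy variables so that $j$ divides $N$. Choose a constant integer $\Lambda$ such that $\Lambda z$ is integral and
$$\Lambda\big(\|z^{j,h}\|-\alpha\|z\|\big)>1 .$$
Set $v=\Lambda Tz_i$ on block $i$. If $\Gamma$ is satisfiable, the optimum is at most $\Lambda T\|z\|$. A decoy requires cost at least $\Lambda T\|z^{j,h}\|-T>\alpha\Lambda T\|z\|$. Hence ratio $\alpha$ suffices to find a satisfying assignment.

For fixed $j$ and large $N$, the input has length $2^{N/j}N^{O(1)}$, and $h$, $\Lambda$ and $1/(\alpha-1)$ are constants. Either kind of algorithm in (c) would therefore decide 3-SAT in time $2^{O(N/j)}N^{O(1)}$, with exponent constants independent of $j$. A large enough $j$ contradicts rETH. □

The covers in Theorems 3.3 and 4.1 are explicit. They give polynomial time algorithms whenever linear optimization over $\mathcal F$ and evaluation of the norm take polynomial time. For $l_q$, take $t=\lceil\log n\rceil$ and round the entries of the cover up to rationals. In particular, under rETH the best polynomial time ratio on $\mathcal C$ is $\Theta(n/\log n)$ under $l_1$ norm and $\Theta(\sqrt{n/\log n})$ under $l_2$ norm.

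## 6. Conclusion

For the general improvement model with bounds, we have shown that every oracle method, under every monotone norm, is matched by independent runs of the weighted $l_\infty$ algorithm. The loss is a factor $1+\varepsilon$ in the ratio and a polynomial in the number of calls. This explains the special position of that norm in [16]. Among symmetric norms, only those equivalent to it allow a general polynomial reduction with constant ratio.

The scope of these results should be kept in mind. For an arbitrary norm, Theorem 3.2 proves that a small cover exists, but does not construct it efficiently. The lower bounds use the bounds on the changes, including elements that cannot be changed at all. The class in Section 5 is built for the purpose, and we do not claim that goodness of a polynomial can be tested efficiently. Particular families, such as the matroids studied in [10], can be much easier. Our results show that a better guarantee for such a family must use more than the ability to optimize over it.
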